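# FEASIBLE LEARNING CURVES FOR ON-POLICY DISCOUNTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy learner on a single trajectory explores with the same policy on which it is judged, so every gain in accuracy limits where it can still go. We determine, instance by instance and in finite time, which error curves such a learner can follow in $L^p$. Two quantities decide. The *priced return cost* $R_\varepsilon(z)$ measures how often a state-action pair $z$ can be sampled at error $\varepsilon$. The *resolution* $\rho_\varepsilon(z)$, defined through a second difference of the optimal value, measures how precisely $z$ must be known. Consider a curve $(\varepsilon_t)$ whose tolerance still lets the learner cross the MDP. With Bernoulli costs, no learner can guarantee this curve unless $\sum_{u\le t}1/R_{\varepsilon_u}(z)\gtrsim\rho_{\varepsilon_t}(z)^{-2}$ for all $z$ and $t$. Conversely, one algorithm follows it on every communicating MDP that meets this condition. For fixed $p$, its delay is a factor polynomial in the numbers of states and actions, the horizon and logarithms, with no dependence on hitting times, mixing times or gaps. Evaluating the condition gives fractional exponents. On every such MDP with a tie between optimal actions, the optimal root-mean-square rate is $t^{-1/(4-2^{1-\lambda})}$ up to logarithms, for an integer $\lambda$ computed from end components.

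## 1 INTRODUCTION

Auto-exploration asks a single policy to do two jobs: approach optimality at every state, and collect the data needed to keep improving. Ju & Lan (2025) show that policy mirror descent can do both when an optimal policy mixes. Anonymous (2026), the starting point of this paper, assumes only that an optimal policy is irreducible, and bounds the exploration cost by a hitting cost divided by a squared gap. That hitting cost can be exponential in a path length, and the accompanying lower bound covers one family of MDPs. Behind both limitations is a question that does not depend on the algorithm: *on a given MDP, how fast can the policy that gathers the data become optimal?*

A small example shows what an answer must capture. Two actions are tied at a state that lies behind two suboptimal steps, and every optimal action leads back to the start. Accuracy $\varepsilon=0.01$ takes about $10^4$ visits to that state. A learner that is always $\varepsilon$-optimal takes each suboptimal step with probability about $\varepsilon$, so it needs about $10^8$ steps. A learner that is $\varepsilon$-optimal in mean square faces the second step only an $\varepsilon$ fraction of the time. It can take that step with probability $\sqrt\varepsilon$, and needs about $10^7$ steps. We show that the second calculation is optimal, and we carry it out for arbitrary dynamics.

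**Obstacles.** A characterization that holds on every instance meets four difficulties. *(i) Gaps do not measure what must be learned.* An action that is clearly best at its own state may still need many samples, because its cost decides a close comparison elsewhere. *(ii) The price of exploring is unknown.* It depends on the gaps that are being estimated. *(iii) Navigation must be learned at linear cost.* Priced hitting costs grow as $\varepsilon$ falls, so a bound that is superlinear in them can change the rate. *(iv) Samples can be stored.* Data gathered under a loose tolerance remain useful later, so a lower bound must account for the whole curve.

**Contributions.** *Conceptually*, we reduce on-policy learning to a comparison of supply and demand at each pair. The largest ratio of demand to supply is the *load*

$$\Gamma=\max_{t,z}\ \frac{\rho_{\varepsilon_t}(z)^{-2}}{\sum_{u\le t}1/R_{\varepsilon_u}(z)} .$$

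*Technically*, concavity of the optimal value in the costs handles (i) and (ii). The same second difference gives a two-point lower bound and multiplicative estimates of all gaps (Lemma 5.1). For (iii), we compare whole trajectories in Hellinger distance, which involves no hitting time (Lemma 5.2). For (iv), the priced hitting cost serves as a potential that limits the sample counts of every learner (Lemma 5.3).

*Formally*, for curves that are connected in the sense of Definition 3.2:

- Theorem 3.6: one algorithm follows the curve on every MDP of load at most $\bar\Gamma$, with delay $\bar\Gamma$ times a polynomial factor.
- Theorem 4.1: no learner can guarantee the curve on an MDP of load above $2^{17}$. The algorithm therefore competes with every safe learner on every instance (Corollary 4.2).
- Corollary 4.3: the optimal root-mean-square exponents in the presence of ties are exactly $\frac12,\frac13,\frac27,\frac4{15},\dots$

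**Scope.** The delay polynomial is large and has not been optimized. The algorithm is model-based, takes the curve as input, and may change its policy at every step. The lower bound uses Bernoulli costs. Any curve can be made connected by raising it to order $(\mathrm{diameter}/t)^{1/p}$, which for $p\le2$ is no worse than the parametric rate.

## 2 RELATED WORK AND PRELIMINARIES

**On-policy learning from one trajectory.** Li & Lan (2025) found that mirror descent explores actions without forced randomization. Ju & Lan (2025) and Anonymous (2026) made the resulting bounds independent of the iterates. On general communicating MDPs, Nanda & Chen (2025) bound the mean-square error of the behavior policy of Q-learning; their bound degrades with the exploration rate raised to a path length. Singh et al. (2026) give high-probability bounds under decaying exploration. With a separate behavior policy, $\widetilde O(\varepsilon^{-2})$ samples suffice (Hamza & Chen, 2026).

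Table 1: Guarantees for the policy that collects the data.

| | Nanda & Chen (2025) | Anonymous (2026) | This paper |
|---|---|---|---|
| Assumption | Communicating | Irreducible optimal policy | Communicating |
| Cost of reaching | Power of the exploration rate | Worst policy in a class | Best strategy at the given error |
| Precision needed | Uniform | Statewise gap | Second difference of the value |
| Rate lower bound | None | One family | Every instance, every connected curve |

**Lower bounds and instance dependence.** Al Marjani et al. (2021) give an instance-wise lower bound for identifying an optimal policy as the error probability vanishes, with no constraint on behavior. They also show that forced exploration must decay slowly on a chain. Tarbouriech et al. (2021) and Al-Marjani et al. (2023) study unconstrained sample collection, and Liu et al. (2024) study uniform last-iterate guarantees. The closest $L^p$ result is by Fiegel et al. (2026). They prove that $t^{-1/(2+p)}$ is the worst-case rate for uncoupled learning in matrix games when $p\le2$, because convergence restricts information. Our lower bound uses the same tension. We know of no published finite-time, instance-wise characterization of on-policy error curves.

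**The model.** An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, pairs $\mathcal Z=\mathcal S\times\mathcal A$, kernel $P$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Plays of a pair $z$ return i.i.d. observations of a next state and a cost in $[0,1]$ with mean $c(z)$. The MDP is *communicating* if every state can be reached from every other.

Write $V^*,Q^*$ for the optimal (minimal) values and $\Delta(s,a)=Q^*(s,a)-V^*(s)\in[0,H]$ for the gaps. The *loss* of an action distribution $\mu$ at $s$ is $\langle\mu,\Delta(s,\cdot)\rangle$. For a stationary policy $\pi$, let $\ell_\pi$ be its vector of losses and let $\mathrm{err}(\pi)=\|V^\pi-V^*\|_\infty$. Since $V^\pi-V^*=(I-\gamma P_\pi)^{-1}\ell_\pi$,

$$\|\ell_\pi\|_\infty\le \mathrm{err}(\pi)\le H\|\ell_\pi\|_\infty .\tag{1}$$

**Learners and curves.** At step $t$, a learner sees $S_t$ and either halts or selects a stationary policy $\pi_t$, using its history and private randomness. It then draws $A_t\sim\pi_t(\cdot|S_t)$. Let $\tau$ be the halting time, and fix $p\in[1,\infty)$.

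**Definition 2.1 (Safety and feasibility).** A learner is *safe on $M$* for $(\varepsilon_t)_{t\le T}$ if
$$\mathbb E_M\big[\mathrm{err}(\pi_t)^p\,\mathbf 1\{t<\tau\}\big]\le\varepsilon_t^p\qquad\text{for all }t\le T.$$
It is *safe* if this holds on every MDP with the given $\mathcal S,\mathcal A,\gamma$. The sequence is *feasible on $M$* if some safe learner has $\Pr_M(\tau>T)\ge3/4$.

Halting lets a learner report that an instance is too hard for the curve. It plays the role of the stopping rule in PAC learning, or of the certificates of Dann et al. (2019). Safety on all MDPs excludes a learner that simply knows the optimal policy of $M$.

A *curve* is a sequence $H=\varepsilon_1\ge\dots\ge\varepsilon_T>0$. Its *start* $t_0$ is the last time with $\varepsilon_t=H$. Until then the curve imposes no constraint.

## 3 MAIN RESULTS

### 3.1 Priced hitting cost

Let $M$ be communicating. At tolerance $\varepsilon$, a step with loss $\ell$ has *price* $1+(\ell/\varepsilon)^p$. By (1), a learner with $L^p$ error $\varepsilon$ pays at most $2$ per step in expectation.

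**Definition 3.1 (Priced costs).** Let $h_\varepsilon(y,z)$ be the infimum, over history-dependent strategies started at state $y$, of the expected total price up to and including the first play of $z$. Set
$$R_\varepsilon(z)=\sum_yP(y|z)\,h_\varepsilon(y,z),\qquad D_\varepsilon=\max_{y,z}h_\varepsilon(y,z).$$

All three quantities are nonincreasing in $\varepsilon$. Dividing $\varepsilon$ by $\omega\ge1$ multiplies them by at most $\omega^p$.

**Definition 3.2 (Connected curve).** A curve is *connected on $M$* if $D_{\varepsilon_t}\le t$ for $t_0\le t\le T$.

Let $\mathrm{diam}$ be the largest, over ordered pairs of states, of the minimal expected travel time, and let $n=\lceil2(\mathrm{diam}+1)\rceil$. Following a fastest route gives $D_\varepsilon\le n(H/\varepsilon)^p$ for $\varepsilon\le H$. So if $T\ge n$, every curve with $\varepsilon_t\ge H\min\{1,(n/t)^{1/p}\}$ is connected.

### 3.2 Resolution and load

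For any $c'\in\mathbb R^{\mathcal Z}$, let $V_{c'}$ be the optimal value under kernel $P$ and mean costs $c'$. Let $\mathbf 1_z$ be the unit vector of $z$.

**Definition 3.3 (Resolution).** The *defect* and the *resolution* of $z$ are
$$d_z(\eta)=\big\|2V_c-V_{c+\eta\mathbf 1_z}-V_{c-\eta\mathbf 1_z}\big\|_\infty,\qquad\rho_\varepsilon(z)=\max\{\eta\in[0,\tfrac18]:d_z(\eta)\le\varepsilon\}.$$

**Proposition 3.4 (Resolution and gaps).** Let $\varepsilon\in(0,H]$.

1. $\rho_\varepsilon(z)\le\rho_{\omega\varepsilon}(z)\le\omega\rho_\varepsilon(z)$ for $\omega\ge1$.
2. $\rho_\varepsilon(z)\ge\max\{\varepsilon,\Delta(z)\}/(8H)$.
3. Unless $z$ is the only optimal pair at its state, $\rho_\varepsilon(z)\le\varepsilon+\Delta(z)$.

For suboptimal and tied actions, the resolution is thus the familiar gap, up to a factor of order $H$. For a uniquely optimal action, it also records that action's influence on decisions at other states.

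**Definition 3.5 (Load).** The *supply* of $z$ at time $t$ and the *load* of the curve are
$$\mathcal N_t(z)=\sum_{u\le t}\frac1{R_{\varepsilon_u}(z)},\qquad \Gamma=\max_{t_0\le t\le T}\ \max_{z\in\mathcal Z}\ \frac1{\rho_{\varepsilon_t}(z)^2\,\mathcal N_t(z)} .$$

### 3.3 Equal-budget exploration

The algorithm gives every pair the same price budget and buys as many samples of it as that budget allows.

**Parameters.** The inputs are $p$, a curve, a load bound $\bar\Gamma\ge1$ and a number $\omega\in[1,28H]$. With a large absolute constant $C_1$, put
$$X=2|\mathcal Z|H^2T\omega\bar\Gamma/\varepsilon_T,\qquad\beta=C_1p\ln X,\qquad K=\lceil1024|\mathcal S||\mathcal Z|\beta^2\rceil,$$
$$G=\lceil225H^2|\mathcal S||\mathcal Z|^2\beta\,\omega^{p+2}\bar\Gamma\rceil,\qquad\sigma=72|\mathcal S||\mathcal Z|KG .$$

**Estimates.** Only observations made during trials, defined next, are used. They give counts $N(z)$ and an empirical model $(\hat P,\hat c)$, with gaps $\hat\Delta$ and defects $\hat d_z$. Let $b(z)=5H\sqrt{|\mathcal S|\beta/N(z)}$. A distribution $P'$ is *plausible* for $z$ if $|\sqrt{P'(y)}-\sqrt{\hat P(y|z)}|\le\sqrt{\beta/N(z)}$ for all $y$. When $N(z)=0$, every distribution is plausible.

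**Trials.** A trial has a target $z$, an integer budget $B$, a tolerance $e$, and a table $w:\mathcal Z\to[0,\infty)$ that vanishes on some action at each state. Using $\mu$ at $s$ is *charged* $\max\{1,\lceil(\langle\mu,w(s,\cdot)\rangle/e)^p\rceil\}$. A *plan* is a strategy that runs until its total charge is $B$ and never exceeds it. A *plausible environment* draws each next state from a distribution that may depend on the history and was plausible when the trial began.

The trial finds the largest $m\ge0$ for which some plan, in some plausible environment, plays $z$ at least $m$ times with probability at least $3/4$. It runs that plan, and it *succeeds* if $z$ is played at least $m$ times. The plan comes from optimistic backward induction (cf. Jaksch et al., 2010) over the state, the remaining budget and the remaining plays.

**Algorithm 1.** Run rounds $i=0,1,\dots$ until time $\sigma T$. Round $i$ lasts $\sigma2^i/4$ steps.

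1. Set $u_i=\min\{\lceil2^{i-1}\rceil,T\}$, $e=\varepsilon_{u_i}/\omega$ and $B=9G2^i$.
2. If $\varepsilon_{u_i}=H$, set $w=0$. Otherwise *test* whether $N(z)\ge1$ and $\hat d_z(2|\mathcal Z|b(z))\le4e$ for all $z$. Halt if the test fails. If it passes, set $w=(\hat\Delta/2-6e)_+$.
3. Fix a deterministic policy $\pi^0$ on whose actions $w$ vanishes. Follow it for a number of steps drawn uniformly from $\{0,\dots,|\mathcal S||\mathcal Z|KB-1\}$.
4. For each $z\in\mathcal Z$, run $K$ trials with target $z$.
5. Follow $\pi^0$ until the round ends.

During a trial, $\pi_t$ follows the plan at the current state and equals $\pi^0$ elsewhere. The round length equals $2|\mathcal S||\mathcal Z|KB$, so steps 3 and 4 fit.

### 3.4 Guarantee

**Theorem 3.6 (Following a curve).** *Algorithm 1 has delay factor*
$$\sigma=O\big(|\mathcal S|^7|\mathcal A|^4H^2\,\omega^{p+2}\,\bar\Gamma\,(p\ln X)^3\big)$$
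*and the following properties.*

*(Safety.) It is safe for the sequence $(28H/\omega)\,\varepsilon_{\lceil t/\sigma\rceil}$, $t\le\sigma T$.*

*(Progress.) On every communicating MDP on which the curve is connected and $\Gamma\le\bar\Gamma$, it halts with probability at most $X^{-p}\le1/4$.*

**Interpretation.** With $\omega=28H$, the algorithm follows the requested curve with no loss of accuracy. With $\omega=1$, it loses a factor $28H$ in accuracy, and its delay is only cubic in $p$. One may then take $p$ logarithmic, and Markov's inequality gives a bound at all times with high probability.

### 3.5 Evaluating the priced hitting cost

We first treat the assumption of Anonymous (2026).

**Corollary 3.7 (Irreducible optimal policy).** *Suppose a deterministic optimal policy induces an irreducible chain with largest expected hitting time $t_{\rm hit}$. Let $t_0=\lceil t_{\rm hit}\rceil+2\le T$. For every $p$, the curve $\varepsilon_t=H\min\{1,\sqrt{t_0/t}\}$ is connected and has load at most $64$.*

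Under that assumption, on-policy learning therefore needs only the hitting time of the optimal chain itself. No factor exponential in a path length is required.

In general, the priced costs follow a hierarchy, in the spirit of the depths that govern simulated annealing (Hajek, 1988). An *end component* (de Alfaro, 1997) is a nonempty set of pairs whose transitions stay among its states and make those states strongly connected. Starting from $\mathcal S_{-1}=\varnothing$, define for $k\ge0$:

- $U_k$, the set of all optimal pairs together with all pairs at states of $\mathcal S_{k-1}$;
- $E_k$, the union of the end components contained in $U_k$;
- $\mathcal S_k$, the set of states of $E_k$.

Thus a state gains its suboptimal actions once it can be made recurrent. The *level* $\mathrm{lev}(z)$ is the least $k$ with $z\in E_k$, and $\kappa$ is the largest level. With $q=1-1/p$, put
$$[k]_p=1+q+\dots+q^{k-1}=p(1-q^k),\qquad[0]_p=0 .$$

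**Proposition 3.8 (Priced exponents).** *On every communicating MDP, $\kappa\le|\mathcal S|$. There is a constant $C=C(M,p)$ such that, for all $z$ and $\varepsilon\in(0,H]$,*
$$C^{-1}\varepsilon^{-[\mathrm{lev}(z)]_p}\le R_\varepsilon(z)\le C\varepsilon^{-[\mathrm{lev}(z)]_p},\qquad D_\varepsilon\le C\varepsilon^{-[\kappa]_p}.$$

## 4 SHARPNESS ON EVERY INSTANCE

In this section $M$ is communicating, and its costs are Bernoulli, independent of the next state, with means in $[\frac14,\frac34]$. The map $c\mapsto\frac14+\frac c2$ brings any mean costs into this range and only halves the gaps.

### 4.1 A matching lower bound

**Theorem 4.1 (Bounded load is necessary).** *If a curve is connected and feasible on $M$, then $\Gamma\le2^{17}$. This remains true if the learner is required to be safe only on $M$ and on the MDPs obtained from $M$ by changing one mean cost.*

The constant is independent of $M$, $p$ and $T$. By the second sentence, the theorem also covers learners that never halt. Taking $\bar\Gamma=2^{17}$ and $\omega=28H$ in Theorem 3.6 gives our main conclusion.

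**Corollary 4.2 (One learner matches all others).** *Fix $p$ and a curve. There is a single learner, safe for $(\varepsilon_{\lceil t/\sigma\rceil})_{t\le\sigma T}$ with $\sigma=\widetilde O_p(|\mathcal S|^7|\mathcal A|^4H^{p+4})$, that runs to the end with probability at least $3/4$ on every $M$ on which the original curve is connected and feasible.*

The competing learner may be designed for $M$, with full knowledge of its kernel and costs, as long as it is safe.

### 4.2 Exact exponents

Call a state *tied* if it has at least two optimal actions. Suppose $M$ has a tied state, and let $\lambda$ be the largest level of an optimal pair at a tied state.

**Corollary 4.3 (Optimal rates).** *Assume $[\kappa]_p<2+[\lambda]_p$, which always holds for $p\le2$. Let $\alpha^*=1/(2+[\lambda]_p)$, and consider the curves $\varepsilon_t=H\min\{1,(t_0/t)^\alpha\}$, $t\le T$, as $T\to\infty$.*

1. *For $\alpha=\alpha^*$, the curve is feasible on $M$ with some $t_0=O(\log^3T)$.*
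2. *For $\alpha>\alpha^*$ and any $t_0=T^{o(1)}$, it is infeasible on $M$ for all large $T$.*

For $p=2$, we get $1/\alpha^*=4-2^{1-\lambda}$. The rate $t^{-1/2}$ is therefore attainable exactly when every tied optimal pair lies in an end component of optimal pairs.

**Example 4.4 (A chain).** Take states $0,\dots,d$ with $d\ge1$. At $i<d$, action *forward* moves to $i+1$ at mean cost $3/4$, and action *back* moves to $0$ at mean cost $1/2$. At $d$, both actions move to $0$ at mean cost $1/2$. Then $\mathcal S_k=\{0,\dots,k\}$ for $k\le d$, so $\lambda=\kappa=d$ and $1/\alpha^*=2+[d]_p$ for every $p$. If *back* instead stays in place at each $i<d$, then $\lambda=\kappa=1$ and $1/\alpha^*=3$. In both versions, the path from $0$ to the tie uses $d$ suboptimal actions. Path length alone does not determine the rate.

## 5 PROOF SKETCH

The appendix contains the full arguments.

### 5.1 Resolution controls all gaps

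**Lemma 5.1 (Flat values).** *Let $(P,c)$ be any model with gaps $\Delta$, and let $\eta_z>0$ satisfy $d_z(\eta_z)\le\varepsilon$ for all $z$. Put $\|\xi\|_\eta=\sum_z|\xi(z)|/\eta_z$. Fix an optimal policy $\pi$, and let $L(\xi)$ be its value under costs $c+\xi$.*

1. *If $\|\xi\|_\eta\le1$, then $L(\xi)-\varepsilon\le V_{c+\xi}\le L(\xi)$.*
2. *If $\|\xi\|_\eta\le\frac12$, the gaps $\Delta'$ of $(P,c+\xi)$ satisfy $\frac12\Delta-\frac32\varepsilon\le\Delta'\le\frac32\Delta+\frac32\varepsilon$.*

An error in the kernel can be rewritten as an error in the costs. So when the test passes, the lemma gives $w\le\Delta\le3w+24e$. The first inequality means that the algorithm can afford whatever a competitor can. The second keeps it safe. The random wait in step 3 converts the budget of a round into a bound at each time.

### 5.2 Buying samples

**Lemma 5.2 (Trials).** *Consider the event that the true rows of $P$ are plausible at all times.*

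1. *On this event, if $w\le\Delta$ and $D_e\le B/9$, a trial with target $z$ chooses $m\ge B/(9R_e(z))$.*
2. *The probability that this event holds and a given block of $K$ trials is completed without a success is at most $\exp(-K/8)$.*

This is an explore-or-exploit argument in the style of Kearns & Singh (2002). Comparing trajectories in Hellinger distance removes the dependence on their length, an idea also used in horizon-free regret bounds (Wang et al., 2025). The next lemma shows that no learner obtains more than the supply, up to a constant.

**Lemma 5.3 (Supply bound).** *Suppose a curve is connected on $M$, and a learner is safe for it on $M$. For $t_0\le t\le T$, the expected number of plays of $z$ up to time $t$ is at most $6\mathcal N_t(z)$.*

Theorem 4.1 follows because no policy can be accurate under both $c+\eta\mathbf 1_z$ and $c-\eta\mathbf 1_z$ when $d_z(\eta)$ is large.

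## 6 DISCUSSION

Up to a polynomial delay, a connected error curve is feasible exactly when the samples it affords cover the samples it requires, pair by pair. Three questions remain. The first is the smallest delay with which one learner can match all others. The second concerns curves that are not connected, where a learner may have to settle in one region of the MDP for good. The third is whether an incremental method, such as policy mirror descent, can attain the exponents of Corollary 4.3.

## AI USE STATEMENT

An AI model derived the results and wrote this paper. The proofs have not been independently checked.

## REFERENCES

A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

A. Al-Marjani, A. Tirinzoni, and E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023.

Anonymous. Instance-dependent auto-exploration for tabular online discounted reinforcement learning. Submitted to ICLR 2027, 2026.

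C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087, 2026.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2), 1988.

I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

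Y. Li and G. Lan. Policy mirror descent inherently explores action space. *SIAM Journal on Optimization*, 35(1), 2025.

J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

## APPENDIX

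Appendices A–C prove the upper bound, Appendix D proves the lower bound, and Appendix E evaluates the load.

## A RESOLUTION (PROPOSITION 3.4 AND LEMMA 5.1)

Each coordinate of $V_c$ is a minimum of finitely many linear functions of $c$, hence concave. So the vector in the definition of $d_z$ is nonnegative, and $d_z$ is continuous and convex with $d_z(0)=0$.

*Proof of Proposition 3.4.* Convexity gives $d_z(\eta/\omega)\le d_z(\eta)/\omega$, which proves (1).

We have $V_{c+\eta\mathbf 1_z}\ge V_c$ and $V_{c-\eta\mathbf 1_z}\ge V_c-H\eta$, so $d_z(\eta)\le H\eta$. For $\eta\le\Delta(z)$, the vector $V_c$ solves both perturbed Bellman equations, so $d_z(\eta)=0$. These two facts give (2).

In case (3), write $z=(s,a)$. Some other action is optimal at $s$, so $V_{c+\eta\mathbf 1_z}=V_c$. Also $V_{c-\eta\mathbf 1_z}(s)\le Q^*(z)-\eta$. Hence $d_z(\eta)\ge\eta-\Delta(z)$. ∎

*Proof of Lemma 5.1.* The map $L$ is affine. Hence $f(\xi)=L(\xi)-V_{c+\xi}$ is coordinatewise convex and nonnegative, and
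$$f(\eta_z\mathbf 1_z)+f(-\eta_z\mathbf 1_z)=2V_c-V_{c+\eta_z\mathbf 1_z}-V_{c-\eta_z\mathbf 1_z}\le\varepsilon .$$
The unit ball of $\|\cdot\|_\eta$ is the convex hull of the points $\pm\eta_z\mathbf 1_z$. So $0\le f\le\varepsilon$ on it, which is (1).

For (2), fix $z=(s,a)$ and define the affine function
$$g(\xi)=c(z)+\xi(z)+\gamma P(\cdot|z)^\top L(\xi)-L(\xi)(s).$$
Then $g(0)=\Delta(z)$. By (1), on the unit ball $g(\xi)$ is within $\varepsilon$ of the gap of $z$ under $c+\xi$. In particular $g\ge-\varepsilon$ there. For $\|\xi\|_\eta\le\frac12$,
$$g(\xi)=\tfrac12g(0)+\tfrac12g(2\xi)\ge\tfrac12\Delta(z)-\tfrac\varepsilon2,\qquad g(\xi)=\tfrac32g(0)-\tfrac12g(-2\xi)\le\tfrac32\Delta(z)+\tfrac\varepsilon2 .$$
Adding the error $\varepsilon$ gives (2). ∎

## B THE TEST AND THE TRIALS (LEMMA 5.2)

Let $\mathcal E$ be the event that, for every $z$ and at all times, the row $P(\cdot|z)$ is plausible and $|\hat c(z)-c(z)|\le\sqrt{\beta/N(z)}$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. Chernoff's and Hoeffding's inequalities, with a union bound over counts, therefore give
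$$\Pr(\mathcal E^c)\le2(|\mathcal S|+1)|\mathcal Z|\,\sigma T\exp(-\beta).$$
Since $\sigma T=O(X^{p+9}\beta^3)$ and $X\ge4$, a large enough absolute constant $C_1$ ensures
$$\ln(1+\sigma T)\le\beta,\qquad\Pr(\mathcal E^c)+\sigma T\exp(-K/8)\le X^{-p}.\tag{2}$$
On $\mathcal E$, Cauchy–Schwarz gives $\|(\hat P-P)(\cdot|z)\|_1\le2\sqrt{|\mathcal S|\beta/N(z)}$. So for every $V$ with $\|V\|_\infty\le2H$,
$$\big|\hat c(z)-c(z)+\gamma(\hat P-P)(\cdot|z)^\top V\big|\le b(z),\qquad H\|(\hat P-P)(\cdot|z)\|_1\le b(z).\tag{3}$$

We also use a *kernel exchange*. If $V$ is the optimal value of $(P',c')$, then $(P'',\,c'+\gamma(P'-P'')V)$ has the same optimal value and the same gaps. This follows by substituting $V$ into its Bellman equation.

**Lemma B.1 (The test).** *On $\mathcal E$, the following hold in step 2.*

1. *If the test passes, then $w\le\Delta\le3w+24e$.*
2. *If $N(z)\ge225H^2|\mathcal S||\mathcal Z|^2\beta/\rho_e(z)^2$ for all $z$, then the test passes.*

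*Proof.* Put $\eta_z=2|\mathcal Z|b(z)$.

(1) By kernel exchange, $\Delta$ is the gap table of $(\hat P,\hat c+\xi)$, where $\xi=c-\hat c+\gamma(P-\hat P)V^*$. By (3), $\|\xi\|_\eta\le\frac12$. Lemma 5.1(2), applied to the empirical model with tolerance $4e$, gives
$$\tfrac12\hat\Delta-6e\le\Delta\le\tfrac32\hat\Delta+6e .$$
The claim follows because $\Delta\ge0$ and $\hat\Delta\le2w+12e$.

(2) The hypothesis says that $b(z)\le\rho_e(z)/(3|\mathcal Z|)$ for all $z$. In particular $\eta_z\le1$ and $b(z)\le\frac12$. Fix $z$. For $j\in\{-1,0,1\}$, let $\hat V^j$ be the optimal value of $(\hat P,\hat c+j\eta_z\mathbf 1_z)$, so that $\|\hat V^j\|_\infty\le2H$. By kernel exchange, $\hat V^j=V_{c+\xi^j}$, where
$$\xi^j=j\eta_z\mathbf 1_z+\hat c-c+\gamma(\hat P-P)\hat V^j .$$
By (3), $\sum_{z'}|\xi^j(z')|/\rho_e(z')\le\frac23+\frac13=1$. Apply Lemma 5.1(1) to the true model with radii $\rho_e$. The nonnegative vector $F=2\hat V^0-\hat V^1-\hat V^{-1}$ then satisfies
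$$F\le2L(\xi^0)-L(\xi^1)-L(\xi^{-1})+2e=\gamma(I-\gamma P_\pi)^{-1}(\hat P_\pi-P_\pi)F+2e .$$
The second part of (3) gives $\|F\|_\infty\le\frac12\|F\|_\infty+2e$. Hence $\hat d_z(\eta_z)=\|F\|_\infty\le4e$. ∎

*Proof of Lemma 5.2.* (1) Let $m'=\lceil B/(9R_e(z))\rceil$. Concatenate nearly optimal strategies from Definition 3.1. They play $z$ a total of $m'$ times, at an expected price that exceeds $D_e+(m'-1)R_e(z)\le2B/9$ by an arbitrarily small amount. By Markov's inequality, the price is at most $B$ with probability at least $3/4$.

Since $w\le\Delta$, charges are at most prices. Turn the strategy into a plan by switching to actions with $w=0$ once it has finished or cannot afford its next step. The true kernel is a plausible environment, so $m\ge m'$.

(2) With counts frozen at the start of a trial, let $\nu(z')=\min\{1,2|\mathcal S|\beta/N(z')\}$. Two distributions $P',P''$ that are plausible for $z'$ have affinity
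$$\sum_y\sqrt{P'(y)P''(y)}=1-\tfrac12\sum_y\big(\sqrt{P'(y)}-\sqrt{P''(y)}\big)^2\ge1-\nu(z').$$
Call the trial *novel* if the sum of $\nu$ over its steps exceeds $1/32$.

*A trial succeeds or is novel with probability at least $1/2$.* Suppose the true rows are plausible at its start. Cut its state-action history just after the first pair that makes the sum exceed $1/32$, before that pair's transition. Compare the laws of the cut history under the true environment and under the plausible environment chosen by the trial.

We claim that, from any point where the sum can still grow by $x\le1/32$ without a cut, the two continuation laws have affinity at least $1-x$. Use backward induction. Both laws use the same action distribution. A pair with $\nu>x$ ends the history and contributes affinity $1$. Any other pair contributes at least $(1-\nu)(1-(x-\nu))\ge1-x$. This proves the claim.

The total variation distance is therefore at most $\sqrt{1-(31/32)^2}\le1/4$. The event "successful or novel" is determined by the cut history, and it has probability at least $3/4$ in the chosen environment. Its true probability is thus at least $1/2$.

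*Few trials are novel.* Let $\Phi=\sum_{z'}\ln(1+N(z'))$. By (2), $\Phi\le|\mathcal Z|\beta$ throughout. We have $\nu(z')\le4|\mathcal S|\beta/(1+N(z'))$. So a novel trial with play counts $n(z')$ increases $\Phi$ by at least
$$\ln\Big(1+\sum_{z'}\frac{n(z')}{1+N(z')}\Big)\ge\ln\Big(1+\frac1{128|\mathcal S|\beta}\Big)\ge\frac1{256|\mathcal S|\beta}.$$
Hence at most $256|\mathcal S||\mathcal Z|\beta^2\le K/4$ trials are novel in the whole run.

*Conclusion.* Mark a trial if it succeeds, is novel, or starts with an implausible true row. Given the past, each trial is marked with probability at least $1/2$. By Azuma's inequality, a block has at most $K/4$ marked trials with probability at most $\exp(-K/8)$. If it has more, and the true rows are always plausible, one of them is a success. ∎

## C PROOF OF THEOREM 3.6

The bound on $\sigma$ follows from the definitions of $K$ and $G$.

**Safety.** Let $t\le\sigma T$ lie in round $i$. That round ends before time $\sigma2^{i-1}$, so $\lceil t/\sigma\rceil\le u_i$. It therefore suffices to bound the $L^p$ error by $28He$. If $\varepsilon_{u_i}=H$, this holds because $\mathrm{err}\le H\le28He$.

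Otherwise, condition on the history at the start of the round, and suppose that the test has passed. Let $\hat\ell_t=\langle\pi_t(\cdot|S_t),w(S_t,\cdot)\rangle$, which vanishes outside step 4. Observations from step 3 are discarded. So the law of step 4 depends on the wait only through the state $x$ at which step 4 begins.

Let $a_j(x)$ be the expectation of $\hat\ell^{\,p}$ at the $j$-th move of step 4 started from $x$, counted as zero after step 4 ends. The budgets give $\sum_ja_j(x)\le e^p|\mathcal Z|KB$. Averaging over the wait,
$$\mathbb E\big[\hat\ell_t^{\,p}\big]\le\frac1{|\mathcal S||\mathcal Z|KB}\sum_j\sum_xa_j(x)\le e^p .$$
On $\mathcal E\cap\{t<\tau\}$, Lemma B.1(1) and inequality (1) give $\mathrm{err}(\pi_t)\le H(3\hat\ell_t+24e)$. By Minkowski's inequality and (2),
$$\big\|\mathrm{err}(\pi_t)\mathbf 1\{t<\tau\}\big\|_{L^p}\le27He+H/X\le28He .$$
This argument makes no assumption on the MDP.

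**Progress.** By Lemma 5.2(2) and (2), with probability at least $1-X^{-p}$ the event $\mathcal E$ holds and every completed block of $K$ trials contains a success. Work on this event. Then $w\le\Delta$ in every round that gets past step 2.

Let $j_0$ be the least $j$ with $2^j\ge t_0$. We have $u_{j_0}\le t_0$, so $\varepsilon_{u_{j_0}}=H$, and $D_H\le t_0\le2^{j_0}$. For $j>j_0$ we have $u_j\ge t_0$, so $D_{\varepsilon_{u_j}}\le u_j\le2^j$. Every round $j\ge j_0$ therefore has $D_e\le\omega^p2^j\le B/9$. By Lemma 5.2(1), if such a round is completed, it collects at least
$$\frac{G\,2^j}{\omega^pR_{\varepsilon_{u_j}}(z)}$$
samples of every $z$.

Now suppose the algorithm reaches a round $i$ with a test. Then $t_0<u_i\le2^{i-1}$, so $j_0\le i-1$. Split the times $u\le u_i$ into the interval $[1,2^{j_0}]$ and the intervals $(2^{j-1},2^j]$ for $j_0<j\le i-1$. The interval with index $j$ contains at most $2^j$ times, and each has $\varepsilon_u\le\varepsilon_{u_j}$. Hence
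$$N(z)\ge\frac G{\omega^p}\,\mathcal N_{u_i}(z)\ge\frac G{\omega^p\,\bar\Gamma\,\rho_{\varepsilon_{u_i}}(z)^2}\ge\frac G{\omega^{p+2}\,\bar\Gamma\,\rho_e(z)^2},$$
where the last step is Proposition 3.4(1). By the choice of $G$ and Lemma B.1(2), the test passes. ∎

## D LOWER BOUND PROOFS

*Proof of Lemma 5.3.* After the learner halts, continue with an optimal policy. This adds no loss and can only increase the counts.

Fix $\varepsilon$, write $h=h_\varepsilon(\cdot,z)$, and let $\ell_u$ be the loss at step $u$. One way to reach $z$ is to take the learner's step and then continue nearly optimally. Since $P(\cdot|z)^\top h=R_\varepsilon(z)$, this gives
$$\mathbb E\,h(S_u)\le\mathbb E\big[1+(\ell_u/\varepsilon)^p\big]+\mathbb E\,h(S_{u+1})-R_\varepsilon(z)\Pr\big((S_u,A_u)=z\big).$$
Sum over a window of at most $n$ steps on which $\varepsilon_u\le\varepsilon$. By (1) and safety, each expected price is at most $2$. So the expected number of plays of $z$ in the window is at most $(2n+D_\varepsilon)/R_\varepsilon(z)$.

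Apply this to $[1,t_0]$ with $\varepsilon=H$, and to the windows $(n,\min\{2n,t\}]$ with $n=2^it_0<t$ and $\varepsilon=\varepsilon_n$. By connectedness, they contribute at most $3t_0/R_H(z)$ and $3n/R_{\varepsilon_n}(z)$, respectively. The first two windows together contribute at most $6\mathcal N_{t_0}(z)$. Each later window contributes at most $6\sum_{n/2<u\le n}1/R_{\varepsilon_u}(z)$. The total is at most $6\mathcal N_t(z)$. ∎

*Proof of Theorem 4.1.* Fix $z$ and $t_0\le t\le T$. Let $\eta=\rho_{16\varepsilon_t}(z)$, so that $\eta\le16\rho_{\varepsilon_t}(z)$.

If $\eta=1/8$, then $\rho_{\varepsilon_t}(z)^{-2}\le2^{14}$. Also $\mathcal N_t(z)\ge t_0/D_H\ge1$, so the required bound holds.

Otherwise $d_z(\eta)=16\varepsilon_t$ by continuity. Let $M_\pm$ have Bernoulli costs with means $c\pm\eta\mathbf 1_z$, and let $\mathrm{err}_\pm$ denote errors in these MDPs. The values of any stationary $\pi$ in $M_+$ and $M_-$ sum to $2V^\pi\ge2V_c$. Therefore
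$$\mathrm{err}_+(\pi)+\mathrm{err}_-(\pi)\ge d_z(\eta)=16\varepsilon_t .$$
The two events $F_\pm=\{t<\tau,\ \mathrm{err}_\pm(\pi_t)\ge8\varepsilon_t\}$ thus cover $\{t<\tau\}$. So for one choice of sign, $\Pr_M(F_\pm)\ge3/8$. For the same sign, safety on $M_\pm$ and Markov's inequality give $\Pr_{M_\pm}(F_\pm)\le1/8$.

Consider the history up to the choice of $\pi_t$, including private randomness and stopped at $\tau$. By Pinsker's inequality, the divergence of its law under $M$ from its law under $M_\pm$ is at least $2(1/4)^2=1/8$. By the chain rule, this divergence equals the expected number of plays of $z$ before time $t$ under $M$, multiplied by $\mathrm{kl}(c(z),c(z)\pm\eta)$. The last factor is at most $10\eta^2$, because $c(z)\pm\eta\in[\frac18,\frac78]$. Lemma 5.3 now gives
$$\tfrac18\le60\,\eta^2\mathcal N_t(z)\le60\cdot256\,\rho_{\varepsilon_t}(z)^2\,\mathcal N_t(z).$$
Since $8\cdot60\cdot256<2^{17}$, the theorem follows. ∎

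## E EVALUATING THE LOAD

We use $\mathcal N_t(z)\ge t/R_{\varepsilon_t}(z)$ throughout.

*Proof of Corollary 3.7.* Let $z=(s,a)$, $\varepsilon\le H$ and $g=\max\{\varepsilon,\Delta(z)\}$. Travel to $s$ under the irreducible optimal policy. There, choose $a$ with probability $\varepsilon/g$ and the optimal action otherwise, and repeat. Each attempt has expected price at most $t_{\rm hit}+2$, so $h_\varepsilon(y,z)\le t_0g/\varepsilon$.

For $t\ge t_0$, this gives $D_{\varepsilon_t}\le t_0H/\varepsilon_t=\sqrt{t_0t}\le t$. With Proposition 3.4(2), it also gives $R_{\varepsilon_t}(z)/\rho_{\varepsilon_t}(z)^2\le64H^2t_0/\varepsilon_t^2=64t$. ∎

*Proof of Proposition 3.8.* Constants $C$ depend only on $M$ and $p$. Write $[k]=[k]_p$. With $0^0=1$, we have $[k+1]=[k]+q^k=1+q[k]$.

**Step 1: structure.** By induction, the sets $U_k$, $E_k$ and $\mathcal S_k$ increase with $k$. Suppose $\mathcal S_{k-1}\ne\mathcal S$. Take a closed strongly connected component of the transition graph of $U_k$. With its pairs in $U_k$, it is an end component, so it lies in $\mathcal S_k$. It cannot lie in $\mathcal S_{k-1}$, since it would then be a proper subset closed under all actions. So $\mathcal S_k$ grows strictly until it equals $\mathcal S$. The set $\mathcal Z$ is itself an end component, and hence $\kappa\le|\mathcal S|$.

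If $j$ is the least index with $x\in\mathcal S_j$, then $U_j$ contains only optimal pairs at $x$. Consequently,
$$\text{every }x\in\mathcal S_k\text{ has an optimal pair in }E_k.\tag{4}$$

**Step 2: upper bounds.** We prove two claims by induction on $k$.

- (a$_k$) Starting at its state, any pair of $U_k$ can be played at expected price at most $C\varepsilon^{-[k]}$.
- (b$_k$) Within an end component contained in $U_k$, any state can be reached from any other at expected price at most $C\varepsilon^{-[k]}$.

Claim (a$_0$) holds with price $1$. For (b$_k$), simulate the walk that chooses uniformly among the actions of the component, playing each chosen pair by (a$_k$). This walk is irreducible and does not depend on $\varepsilon$. So it reaches its destination after a bounded expected number of moves.

For (a$_{k+1}$), it remains to treat a suboptimal pair $(x,a)$ with $x\in\mathcal S_k$. By (4), there is an optimal pair $(x,f)\in E_k$. Play $a$ with probability $r=(\varepsilon/H)^{q^k}$ and $f$ otherwise. After $f$, return to $x$ by (b$_k$) and try again. The step at $x$ has price at most
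$$1+(Hr/\varepsilon)^p=1+(H/\varepsilon)^{[k]} .$$
So an attempt has expected price at most $C\varepsilon^{-[k]}$. The expected number of attempts is $1/r$, and the total is at most $C\varepsilon^{-[k]-q^k}=C\varepsilon^{-[k+1]}$.

Combining (b$_k$) and (a$_k$) bounds $R_\varepsilon(z)$ for $k=\mathrm{lev}(z)$. For $k=\kappa$, where the end component is $\mathcal Z$, it bounds $D_\varepsilon$.

**Step 3: a bound on circulations.** Call $\mu\in[0,\infty)^{\mathcal Z}$ a *circulation* if $\sum_{z'}\mu(z')P(y|z')=\sum_a\mu(y,a)$ for all $y$. A nonzero circulation is an invariant measure for the policy proportional to it. Its support is therefore a union of end components. So a circulation supported in $U_k$ is supported in $E_k$.

By Farkas' lemma, there is then a function $\phi:\mathcal S\to\mathbb R$ with
$$P(\cdot|x,a)^\top\phi-\phi(x)\le-\mathbf 1\{(x,a)\notin E_k\}\qquad\text{for all }(x,a)\in U_k .$$
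The left side, summed over all pairs against any circulation $\mu$, gives zero. Hence $\mu(U_k\setminus E_k)\le2\|\phi\|_\infty\,\mu(\mathcal Z\setminus U_k)$, and so
$$\mu(\mathcal Z\setminus E_k)\le C\,\mu(\mathcal Z\setminus U_k).\tag{5}$$

**Step 4: lower bound.** Take any strategy that starts from $P(\cdot|z)$, ends with its first play of $z$, and has finite expected price $W$. Its initial and final states have the same law. So its expected play counts form a circulation $\mu$ with $\mu(z)=1$.

Put $x_k=\mu(\mathcal Z\setminus E_{k-1})$, where $E_{-1}=\varnothing$. Then $x_0\le W$. A pair outside $U_k$ is suboptimal and lies at a state outside $\mathcal S_{k-1}$. The probability of a suboptimal action at step $u$ is at most the loss $\ell_u$ divided by the smallest positive gap. By (5) and Hölder's inequality,
$$x_{k+1}\le C\,\mathbb E\sum_u\ell_u\mathbf 1\{S_u\notin\mathcal S_{k-1}\}\le C\Big(\mathbb E\sum_u\ell_u^p\Big)^{1/p}x_k^{\,q}\le C\varepsilon W^{1/p}x_k^{\,q}.$$
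Induction gives $x_k\le CW\varepsilon^{[k]}$. For $k=\mathrm{lev}(z)$ we have $x_k\ge\mu(z)=1$. Therefore $W\ge C^{-1}\varepsilon^{-[k]}$. ∎

*Proof of Corollary 4.3.* For $p\le2$ we have $q\le\frac12$, so $[\kappa]_p<2$ and the assumption holds. If $\alpha[\kappa]_p\le1$, Proposition 3.8 gives $D_{\varepsilon_t}\le Ct/t_0$ for $t\ge t_0$. So the curve is connected once $t_0$ exceeds a constant.

(1) Let $Y$ be the set of optimal pairs at states that are tied, or reachable from a tied state by optimal actions. Tied optimal pairs lie in $E_\lambda$, and successors of pairs in $E_\lambda$ lie in $\mathcal S_\lambda$. With (4), induction along paths gives $Y\subseteq E_\lambda$. For $z\in Y$, Propositions 3.4(2) and 3.8 then give
$$R_{\varepsilon_t}(z)/\rho_{\varepsilon_t}(z)^2\le C\varepsilon_t^{-2-[\lambda]_p}\le Ct .$$

Now let $z\notin Y$. Deterministic optimal policies agree until they reach a tied state, and from then on they never play $z$. Their values are therefore the same affine function of $c(z)$. By continuity of the gaps, one of them remains optimal under any sufficiently small change of $c(z)$. So $d_z$ vanishes near $0$, and $\rho_\varepsilon(z)$ is bounded below uniformly in $\varepsilon$. Also $R_{\varepsilon_t}(z)\le D_{\varepsilon_t}\le t$.

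Thus, for a large constant $t_0$, the load is bounded independently of $T$. Apply Theorem 3.6 with $\omega=28H$, for which $\sigma=O(\log^3T)$. Since $\varepsilon_{\lceil t/\sigma\rceil}\le H\min\{1,(\sigma t_0/t)^{\alpha^*}\}$, the curve with start $\sigma t_0$ is feasible.

(2) Decreasing $\alpha$ or increasing $t_0$ raises the curve and so preserves feasibility. We may therefore assume that $\alpha>\alpha^*$, that $\alpha[\kappa]_p\le1$, that $\alpha[\lambda]_p<1$, and that the curve is connected.

Let $z$ be a tied optimal pair of level $\lambda$. Proposition 3.8 gives $\mathcal N_T(z)\le Ct_0(T/t_0)^{1-\alpha[\lambda]_p}$. Proposition 3.4(3) gives $\rho_{\varepsilon_T}(z)\le H(t_0/T)^\alpha$. Therefore
$$\Gamma\ge\frac{(T/t_0)^{\alpha(2+[\lambda]_p)-1}}{C\,t_0}\longrightarrow\infty ,$$
and Theorem 4.1 shows that the curve is infeasible for large $T$. ∎
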